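# Approximating Strict Minimum Message Length Inference in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Strict Minimum Message Length (SMML) inference is NP-hard in general. We give a randomized algorithm that comes within $\varepsilon$ bits of the minimum expected message length, for every prior and any fixed number $d$ of parameters. It applies to finite classes of models that can be sampled and evaluated, under two conditions: Hellinger distance is at most the distance between parameters, and some estimator has errors with a fixed exponential tail. For $M$ models it uses $M^2\exp(\varepsilon^{-\kappa+o(1)})$ operations, where $\kappa=\max(d-1,1/2)$, however many possible data there are. Under the randomized Exponential Time Hypothesis, this exponent $\kappa$ is optimal for these classes, for every $d$. We deduce approximation schemes, polynomial in the sample size, for the trinomial and every other fixed multinomial model, and for mixtures of a bounded number of unit-variance Normal distributions with bounded means.**

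## 1. INTRODUCTION

This paper asks how closely an efficient algorithm can approach the shortest two-part explanation of data.

In Minimum Message Length (MML) inference [1], data are explained by a message that names a model and then encodes the data with its help. The strict form of the method, SMML, is due to Wallace and Boulton [2]. It calls for the map from data to models that makes this message shortest on average under the prior. Practical MML methods are derived from it by approximations [3, 4], which typically assume a slowly varying prior and a nearly quadratic log-likelihood.

Farr and Wallace [5] identified two obstacles to using SMML itself. The criterion involves all possible data, and these are usually too numerous to list. Even when they can be listed, the problem is NP-hard. Farr and Wallace gave a polynomial time algorithm for the binomial model, and for other problems in which the optimal map partitions the data into intervals. For the trinomial model they gave a heuristic and left the complexity open.

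Dowty has since found equations for the optimal partition in exponential families [6, 7], and Makalic and Schmidt have described its asymptotic geometry [8]. SMML is also a form of entropy-constrained quantization, for which the standard design methods find local optima [9, 10]. When the models are uniform on sets of equal size, it is a case of minimum entropy set cover, whose best polynomial time additive error is $\log_2 e$ bits unless P = NP [11]. We know of no published approximation scheme for SMML with two or more parameters and an arbitrary prior.

We show that both obstacles can be overcome if the number $d$ of parameters is fixed and a loss of $\varepsilon$ bits is allowed. We need two conditions, which say roughly that parameters are measured in standard errors: nearby models give similar data, and distant models can be told apart. We also need to sample from the models and evaluate their likelihoods. The prior may have atoms, gaps or rapid oscillations, and there need be no sufficient statistic of small dimension.

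For a finite class of $M$ such models, our algorithm uses $M^2\exp(\varepsilon^{-\kappa+o(1)})$ operations, where

$$\kappa=\max(d-1,\,1/2).$$

No smaller exponent is possible under these conditions if the randomized Exponential Time Hypothesis holds. For the trinomial model with $N$ trials, the running time becomes $N^{O(1)}\exp(\varepsilon^{-1+o(1)})$. We also obtain a scheme, polynomial in $N$, for mixtures of a bounded number of unit-variance Normal distributions with bounded means. This is a basic case of the classification problem for which MML was devised.

These guarantees concern expected message length. We do not claim to reproduce the individual estimates of an optimal map, and we do not address the complexity of the exact trinomial problem.

The algorithm uses shifted grids and dynamic programming, in the tradition of Hochbaum and Maass [12] and Arora, Raghavan and Rao [13]. The exponent $d-1$ is familiar from the Euclidean travelling salesman problem [14]. Those schemes do not apply directly, because our data need not lie in a space of small dimension and our costs are not distances. What makes the method work here is a bound on the spacing of SMML estimates, valid for every prior. The estimates lying within a small distance $\sigma$ of a more probable estimate have total probability $O(\sigma^2\log(1/\sigma))$.

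Section 2 gives the definitions and Section 3 proves the spacing bound. We then treat finite model classes (Section 4), continuous ones (Section 5) and lower bounds (Section 6).

## 2. SMML INFERENCE

We follow the notation of [5], but use natural logarithms. This changes $\varepsilon$ only by a constant factor.

Let $\mathcal X$ be the set of possible *data*, $\Theta$ the set of *models* and $h$ the *prior*. The *likelihood* $f_\theta(x)=f(x|\theta)$ is a density with respect to a fixed $\sigma$-finite measure, which is counting measure for discrete data. The *marginal* density of the data is $r=\int f_\theta\,dh(\theta)$. We write $\vartheta$ for a model drawn from $h$, and $X$ for data drawn from $\vartheta$. The symbols $P$ and $E$ refer to this pair, while $P_\theta$ and $E_\theta$ refer to data drawn from a fixed $\theta$.

An *estimator* is a measurable map $m:\mathcal X\to\Theta$ with countable range. Put $q_m(z)=P(m(X)=z)$. The message for $x$ has length $-\ln q_m(m(x))-\ln f(x|m(x))$. Subtracting $-\ln r(x)$, which does not depend on $m$, and averaging gives the *excess*

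$$J(m)=E\ln\frac{r(X)}{q_m(m(X))\,f(X|m(X))}.$$

SMML inference minimizes $J(m)$. We write $J^*$ for the infimum.

A *codebook* is a non-negative function $q$ on $\Theta$, with countable support and sum at most one. Define

$$g_q(x)=\sup_z q(z)f_z(x),\qquad J(q)=E\ln\frac{r(X)}{g_q(X)}.$$

Clearly $J(q_m)\le J(m)$. Conversely, if $q$ has finite support, let $m_q(x)$ maximize $q(z)f_z(x)$. Gibbs' inequality gives $J(m_q)\le J(q)$. When these are finite, equality requires $q$ to be the distribution of $m_q(X)$. It therefore suffices to solve the following problem.

**$\varepsilon$-SMML**
Input: models $\Theta$, prior $h$, procedures for evaluating and sampling each $f_\theta$, and $\varepsilon\in(0,1/2]$.
Output: a codebook $q$ of finite support with $J(q)\le J^*+\varepsilon$.

As in [5], we count real number operations. Evaluating a likelihood or drawing a sample counts as one operation. A finite $\Theta$ is supplied as a list, together with the values of $h$.

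For finite $\Theta$ an optimal codebook exists. Indeed $J(h)\le\ln|\Theta|$, and $J$ is lower semicontinuous by Fatou's lemma, since its integrand is bounded below by the integrable function $-\sum_\theta f_\theta(X)/r(X)$.

Let $\|\cdot\|$ be the maximum norm. Hellinger distance is defined by $H(f,f')^2=\int(\sqrt f-\sqrt{f'})^2$. For $a\ge1$, we call the models *$(d,a)$-regular* if $\Theta\subseteq\mathbb R^d$ and the following hold.

- (R1) $H(f_\theta,f_{\theta'})\le\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
- (R2) Some measurable $T:\mathcal X\to\mathbb R^d$ satisfies $P_\theta(\|T(X)-\theta\|>t)\le ae^{-t/a}$ for all $\theta\in\Theta$ and $t\ge0$.

Neither condition involves the prior. The algorithm is given $d$, $a$ and the coordinates of the models, but it does not need $T$.

We shall often use the following inequality, valid for any density $f'$ and $0<\delta<1$:

$$P_\theta\big(f'(X)<(1-\delta)f_\theta(X)\big)\le 4H(f_\theta,f')^2/\delta^2. \tag{1}$$

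It holds because $\sqrt{f_\theta}-\sqrt{f'}\ge\delta\sqrt{f_\theta}/2$ on the event in question.

## 3. THE SPACING OF SMML ESTIMATES

In this section and the next, $\Theta$ is finite and $(d,a)$-regular, and all constants depend only on $d$ and $a$. Fix an optimal codebook $q$, and put $g=g_q$ and $Z=m_q(X)$. By Section 2, $m_q$ is an optimal estimator and $P(Z=z)=q(z)$.

Divide $\mathbb R^d$ into half-open unit cubes with integer corners, and let $U(\theta)$ be the cube containing $\theta$. We first show that $r(X)$ is usually comparable to the probability assigned by naming the true cube and then using the true model. Put

$$Y=\frac{h(U(\vartheta))\,f_\vartheta(X)}{r(X)}.$$

**LEMMA 1.** *There is a constant $c>0$ such that $P(|\ln Y|\ge t)=O(e^{-ct})$ for $t\ge0$.*

*Proof.* On the event $Y\le e^{-t}$ we have $f_\vartheta\le e^{-t}r/h(U(\vartheta))$. Summing over the models in each unit cube gives

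$$P\big(Y\le e^{-t},\ \|T(X)-\vartheta\|\le t\big)\le e^{-t}\sum_U P\big(\operatorname{dist}(T(X),U)\le t\big)\le(2t+3)^de^{-t}.$$

Together with (R2), this bounds the lower tail.

For the upper tail, divide every unit cube into $2^{kd}$ subcubes of side $2^{-k}$. Let $U'$ be the subcube containing $\vartheta$, and let $f_{U'}$ be the average of its models under $h(\cdot\,|U')$. Since $H^2$ is convex, (R1) gives $H(f_\vartheta,f_{U'})^2\le4^{-k}$. By (1),

$$P\big(f_{U'}(X)<f_\vartheta(X)/2\big)\le16\cdot4^{-k}.$$

Counting subcubes gives

$$P\big(h(U')<2^{-k(d+2)}h(U(\vartheta))\big)\le4^{-k}.$$

Outside these two events, the inequality $r\ge h(U')f_{U'}$ implies $Y\le2^{k(d+2)+1}$. This holds for every integer $k\ge0$, and the result follows. □

Next we show that the optimal message is rarely much longer than $-\ln r(X)$. The proof divides the data according to the size of a likelihood ratio, a device known in information theory as spectrum slicing [15].

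**LEMMA 2.** *For $\lambda\ge2$, we have $P(r(X)\ge\lambda g(X))=O(\lambda^{-1}\ln\lambda)$.*

*Proof.* We claim that, for every fixed $\theta\in\Theta$ and $u>0$,

$$P\big(f_\theta(X)\ge u\,g(X)\big)\le e/u. \tag{2}$$

Add $w=e/u$ to $q(\theta)$. This never decreases $g$, and multiplies it by at least $e$ on the event in (2). Now divide all weights by $1+w$. The excess has fallen by at least the probability of that event minus $\ln(1+w)$. Since $q$ was optimal, (2) follows.

Fix $\theta$ with $h(\theta)>0$, and write $U=U(\theta)$. For an integer $j$, let $E_j$ be the set of data satisfying

$$r\ge\lambda g\qquad\text{and}\qquad e^j\le h(U)f_\theta/r<e^{j+1}.$$

On $E_j$ we have $f_\theta\ge\lambda e^jg/h(U)$. Hence (2) gives

$$P_\theta(E_j)\le\frac{e^{j+1}}{h(U)}\,P(X\in E_j)\le\frac{e^2}{\lambda}.$$

By Lemma 1 there is an integer $t=O(\ln\lambda)$ with $P(|\ln Y|\ge t)\le1/\lambda$. Summing over $-t\le j<t$ and averaging over $\theta$ bounds the required probability by $(2te^2+1)/\lambda$. □

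When $Z=z$ we have $g=q(z)f_z$. Thus every measurable set $E'$ of data satisfies

$$P\big(Z=z,\ X\in E',\ r(X)<\lambda g(X)\big)\le\lambda\,q(z)\,P_z(E'). \tag{3}$$

With Lemma 2, this lets us transfer probability bounds from the estimated model to the actual data.

List the support of $q$ in order of non-increasing weight. Define the *spacing* $s(z)$ to be the smaller of 1 and the distance from $z$ to the nearest earlier model. The first model has spacing 1. Any two models with spacing at least $\sigma$ are then at least $\sigma$ apart.

**LEMMA 3.** *For $0<\sigma\le1$, we have $P(s(Z)\le\sigma)=O(\sigma^2\ln(2/\sigma))$.*

*Proof.* We may assume $\sigma\le1/30$. Suppose $s(z)\le\sigma$, and choose an earlier model $y$ within distance $\sigma$ of $z$. Let $E'=\{x:f_y(x)<\frac45f_z(x)\}$. By (R1) and (1), $P_z(E')\le100\sigma^2$.

Put $\mu=P(Z=z,\ X\notin E')$, and reassign these data from $z$ to $y$. The expected length of the second part of the message grows by at most $\mu\ln(5/4)$. Since $q(y)\ge q(z)$, that of the first part falls by

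$$\int_0^\mu\ln\frac{q(y)+u}{q(z)-u}\,du\ \ge\ \int_0^\mu\frac{2u}{q(z)}\,du=\frac{\mu^2}{q(z)}.$$

Optimality therefore requires $\mu\le q(z)\ln(5/4)<q(z)/4$.

Take $\lambda=1/(400\sigma^2)$, so that the probability in (3) is also at most $q(z)/4$. It follows that

$$P\big(Z=z,\ r(X)\ge\lambda g(X)\big)\ge q(z)/2.$$

Sum over all $z$ with $s(z)\le\sigma$ and apply Lemma 2. □

## 4. THE FINITE CASE

**THEOREM 4.** *Fix $d$ and $a$, and put $\kappa=\max(d-1,1/2)$. There is a randomized algorithm which, for every $(d,a)$-regular class of $M$ models and every prior on it, solves $\varepsilon$-SMML with probability at least $9/10$ in*

$$M^2\exp\!\big(O(\varepsilon^{-\kappa}\ln^{5d}(1/\varepsilon))\big)$$

*operations.*

The algorithm gives each unit cube a short list of weighted models, to be used for data generated in that cube. Nearby cubes can save weight by sharing models. Lemma 3 will show that little is lost if closely spaced models are shared only within small regions. This limits the information that a dynamic program must pass across any boundary.

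Let $D\ge4$ be a power of two, to be chosen later, and put

$$\delta=1/D,\quad L=\ln D,\quad R=2a\ln(aD^2),\quad B=c_1L,\quad K=\lceil c_2L^dD^\kappa\rceil,$$

where $c_1$ and $c_2$ are sufficiently large constants. Note that $R=O(L)$.

Order the models in each unit cube by farthest-first traversal [16]: start anywhere, and repeatedly take a model farthest from those already taken. Let $n(\theta)$ be the position of $\theta$ in its cube. For each integer $k\ge0$ there is a model $\theta^{[k]}$ in the same cube with

$$n(\theta^{[k]})\le2^{kd},\qquad\|\theta-\theta^{[k]}\|\le2^{-k}. \tag{4}$$

Otherwise the first $2^{kd}+1$ models would be pairwise more than $2^{-k}$ apart, although two of them share a subcube of side $2^{-k}$.

We use the following terms.

- The *reserve* is the codebook $q_0(\theta)=h(U(\theta))/(2n(\theta)^2)$.
- An *entry* is a pair $(z,w)$, where $z\in\Theta$, $n(z)\le D^{2d}$, and the weight $w$ is an integer power of $1+\delta$ in $[\delta/(2M),1]$. The total weight of a set $A$ of entries is $w(A)$.
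- The *score* of $A$ on $(\theta,x)$ is
$$\max_{(z,w)\in A}\ \ln\frac{w\,f_z(x)}{h(U(\theta))\,f_\theta(x)},$$
truncated to the interval $[-B,B]$. The empty set scores $-B$. We write $G(U,A)$ for the expected score on $(\vartheta,X)$ given $\vartheta\in U$.
- A *plan* assigns a set $A_U$ of entries, its *list*, to each unit cube with $h(U)>0$. Its *value* is
$$V=\sum_Uh(U)\,G(U,A_U)+1-w\Big(\bigcup_UA_U\Big).$$

For a given plan, let $S$ be the score of $A_{U(\vartheta)}$ on $(\vartheta,X)$, so that the sum in $V$ equals $ES$. Put $J_0=-E\ln Y$, which is finite by Lemma 1.

A plan yields a codebook as follows. Start with $\delta q_0$, add the weight of each entry of $\bigcup_UA_U$ to its model, and normalize.

**LEMMA 5.** *A plan of value $V$ yields a codebook of excess at most $J_0-V+O(\delta)$.*

*Proof.* Let $p$ be the weights before normalization, $|p|$ their sum, and

$$F=\ln\frac{\max_zp(z)f_z(X)}{h(U(\vartheta))\,f_\vartheta(X)}.$$

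The excess is $J_0-EF+\ln|p|$, and

$$\ln|p|\le|p|-1\le w\Big(\bigcup_UA_U\Big)+\delta-1.$$

Also $S\le\max(F,-B)$. It remains to show that $E(-B-F)_+=O(\delta)$.

By (1) and (4), the inequality $f_{\vartheta^{[k]}}(X)\ge f_\vartheta(X)/2$ fails with probability at most $16\cdot4^{-k}$. When it holds, the reserve ensures that $F\ge-L-(kd+1)\ln4$. Hence $P(F<-L-t)=O(e^{-t/d})$. Integrating over $t\ge B-L$ gives the required bound, provided $c_1\ge d+1$. □

Now choose a *shift* $v\in\{0,\ldots,D-1\}$. For $\Delta=1,2,4,\ldots,D$, a *cell* of side $\Delta$ is a product of $d$ intervals, each of the form $[v+i\Delta,v+(i+1)\Delta)$ with $i$ an integer. The cells of side 1 are the unit cubes. Every larger cell has $2^d$ *children* of half its side.

A set of entries is *admissible* for a cell $Q$ if it has at most $K$ members, all with models within distance $R+1$ of $Q$. Given a plan, put $A(U)=A_U$ for unit cubes. For a larger cell $Q$, let $A(Q)$ consist of the entries listed both by a cube inside $Q$ and by a cube outside it. The plan is *narrow* if each $A(Q)$ is admissible for $Q$, and is empty when $Q$ has side $D$.

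**LEMMA 6.** *For some shift there is a narrow plan of value at least $J_0-J^*-O(\delta L^4)$.*

*Proof.* We build the plan from the optimal codebook $q$. Keep only those $z$ in its support with $s(z)^2\ge\delta$. For each, form the entry $(z',w)$, where $z'=z^{[k]}$ with $2^{-k}=\delta^2$, and $w$ is the least permitted weight not below $q(z)$. These entries are distinct, because $\sqrt\delta>2\delta^2$. Each has $w\le(1+\delta)q(z)+\delta/M$, so their total weight is at most $1+2\delta$.

Let $\Delta(z)$ be the largest power of two not exceeding $Ds(z)^2$. Call the cell of side $\Delta(z)$ containing $z$ the *home* of $z$. Put the entry for $z$ in $A_U$ exactly when $U$ lies in the home of $z$ and $\operatorname{dist}(z,U)\le R$.

We first show that this plan is narrow for every shift. No entry is shared between cells of side $D$, since each home lies in one such cell. Suppose that $Q$ has side $\Delta\ge2$ and that the entry for $z$ belongs to $A(Q)$. Then the home of $z$ strictly contains $Q$, so $s(z)\ge\sigma$, where $\sigma=\sqrt{\Delta/D}$. Moreover $z$ is within distance $R$ of the boundary of $Q$.

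The open cubes of side $\sigma$ centred at such models are disjoint. They lie within distance $R+1$ of that boundary, in a region of volume $O(R^d\Delta^{d-1})$. Therefore

$$|A(Q)|=O\big(R^d\Delta^{d-1}(D/\Delta)^{d/2}\big). \tag{5}$$

The same bound holds for $\Delta=1$, since all retained models have spacing at least $\sqrt\delta$. The expression in (5) is largest at $\Delta=1$ or $\Delta=D$, and $\max(d/2,d-1)=\kappa$. So $|A(Q)|\le K$ if $c_2$ is large enough. The rounded models $z'$ are within $R+1$ of $Q$, as required.

To estimate the value, choose the shift uniformly and independently of $(\vartheta,X)$. Call an outcome *good* if

1. $s(Z)^2\ge\delta$;
2. $\|Z-\vartheta\|\le R$;
3. $f_{Z'}(X)\ge(1-\delta)f_Z(X)$; and
4. $\vartheta$ lies in the home of $Z$.

We bound the probability that each condition is the first to fail. For the first it is $O(\delta L)$, by Lemma 3.

For the second, (R2) gives $P_\theta(\|T(X)-\theta\|>R/2)\le\delta^2$ for every $\theta$. Apply (3) with $\lambda=D$, sum over $z$, and use Lemma 2. This gives $P(\|T(X)-Z\|>R/2)=O(\delta L)$. By the triangle inequality, the second condition fails with probability $O(\delta L)$.

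For the third, (1) gives $P_z(f_{z'}<(1-\delta)f_z)\le4\delta^2$. The same use of (3) and Lemma 2 gives $O(\delta L)$.

For the fourth, two points at distance at most $R$ lie in different cells of side $\Delta$ with probability at most $d(R+1)/\Delta$. We have $1/\Delta(z)\le2\delta/s(z)^2$, and Lemma 3 gives

$$E\big[s(Z)^{-2};\ s(Z)^2\ge\delta\big]\le1+\int_1^DP\big(s(Z)\le u^{-1/2}\big)\,du=O(L^2).$$

The fourth probability is thus $O(\delta L^3)$. We may therefore fix a shift for which the outcome is good with probability $1-O(\delta L^3)$.

Put $F^*=\ln(g(X)/r(X))-\ln Y$, so that $EF^*=J_0-J^*$. On good outcomes the entry for $Z$ is in the list of $U(\vartheta)$, and $S\ge\min(F^*,B)-2\delta$. On all outcomes $S\ge\min(F^*,B)-2B$.

Finally, $E[g(X)/r(X)]\le\int g\le1$. By Markov's inequality and Lemma 1, $F^*$ has an exponential upper tail. So $E(F^*-B)_+=O(\delta)$ if $c_1$ is large enough. It follows that $ES\ge J_0-J^*-O(\delta L^4)$, and we have $V\ge ES-2\delta$. □

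The algorithm searches a collection of plans that includes all the narrow ones. It ignores cells of prior probability zero.

**ALGORITHM 1.** Finding a nearly optimal codebook.

1. Order the models in each unit cube, and form the reserve and the entries.
2. For each unit cube $U$ and admissible $A$, estimate $G(U,A)$ to within $\delta$ by simulating $(\vartheta,X)$ given $\vartheta\in U$. Call the estimate $\widehat G(U,A)$, and put $W(U,A):=h(U)\widehat G(U,A)$.
3. For each shift:

   3.1. For each cell $Q$ of side $2,4,\ldots,D$ in turn, with children $Q_i$, and each admissible $A$, put
   $$W(Q,A):=\max\Big\{\sum_iW(Q_i,A_i)-w\Big(\Big(\bigcup_iA_i\Big)\setminus A\Big)\Big\},$$
   where each $A_i$ ranges over the sets admissible for $Q_i$.

   3.2. Compute the total $1+\sum_QW(Q,\emptyset)$, over the cells of side $D$.
4. Take a shift with the largest total. Trace the maximizing choices down to the unit cubes, obtaining a plan.
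5. Output: the codebook yielded by this plan.

*Proof of Theorem 4.* Suppose that all the estimates in step 2 are accurate. Then the value of any plan is within $\delta$ of its estimated value, computed with $\widehat G$.

Every entry of the output plan is charged at least once in the total, since the cells of side $D$ start with the empty set. Hence the estimated value of that plan is at least the total.

For the plan of Lemma 6, the sets $A(Q)$ are permitted choices in step 3.1. With these choices an entry is charged exactly once, at the smallest cell of side at least 2 that contains all the cubes listing it. Hence the largest total is at least the estimated value of this plan. By Lemmas 5 and 6, the output has excess at most $J^*+O(\delta L^4)$. This is at most $J^*+\varepsilon$ for a suitable $D=O(\varepsilon^{-1}\ln^4(1/\varepsilon))$.

It remains to count operations. The ordering, and the search for models near each cell, take $M^2D^{O(1)}$ operations. At most $D^{O(1)}\ln(3M)$ entries lie near any one cell. So each cell has at most $\Omega=(D\ln(3M))^{O(K)}$ admissible sets.

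Scores lie in $[-B,B]$. By Hoeffding's inequality, $O(B^2D^2\ln(2M\Omega))$ samples per cube make all the estimates accurate with probability at least $9/10$. Each of the $D$ shifts has $O(ML)$ cells, and each cell requires at most $\Omega^{2^d+1}$ combinations to be examined. Steps 2 to 5 therefore take $M(D\ln(3M))^{O(K)}$ operations.

Since $(\ln(3M))^j\le3M\,j!$ for every positive integer $j$, the whole algorithm takes $M^2\exp(O(KL))$ operations. Now $KL=O(\varepsilon^{-\kappa}\ln^{4\kappa+d+1}(1/\varepsilon))$ and $4\kappa+d+1\le5d$. □

## 5. THE TRINOMIAL AND MIXTURE CASES

Suppose now that the data are $N$ independent observations from a density $p_\theta$. The family $\{p_\theta:\theta\in\Theta\}$ is fixed, and $\Theta\subseteq\mathbb R^d$ may be a continuum. We assume that each $p_\theta$ can be evaluated and sampled, and that the following hold for some constant $c\ge1$.

- (F1) $\|\theta-\theta'\|/c\le H(p_\theta,p_{\theta'})\le c\|\theta-\theta'\|$ for all $\theta,\theta'$.
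- (F2) There are a model $\theta_0$ and a function $u\ge0$ of one observation such that $p_\theta\le e^up_{\theta_0}$ and $E_\theta u^2\le c$ for all $\theta$.
- (F3) For every integer $j\ge1$ there are a rounding map $\theta\mapsto\bar\theta$, onto a finite subset of $\Theta$, and a function $v\ge0$ such that $p_\theta\le e^vp_{\bar\theta}$ and $E_\theta v\le c/j$ for all $\theta$. The subset can be listed, and the map computed, in time polynomial in $j$.

The first condition gives regularity, and the other two allow us to discretize. Constants in this section depend on the family, but not on the prior, $N$ or $\varepsilon$.

**THEOREM 7.** *For such a family, and any prior from which samples can be drawn, $\varepsilon$-SMML can be solved with probability at least $4/5$ in*

$$N^{O(1)}\exp\!\big(O(\varepsilon^{-\kappa}\ln^{5d}(1/\varepsilon))\big)$$

*operations. The comparison is with all estimators taking values in $\Theta$.*

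*Proof.* Let $\Theta'$ consist of $\theta_0$ and the finite set in (F3), with $j$ to be chosen. Multiply all coordinates by $c\sqrt N$. Squared Hellinger distance is subadditive over independent observations, so (R1) holds.

For (R2) we use the testing construction of Le Cam and Birgé [17, 18]. It rests on the following fact [17, Ch. 16]. If two convex sets of densities are at Hellinger distance at least $\rho$, then some test on $N$ observations errs with probability at most $e^{-N\rho^2/2}$ under every member of either set.

Take a maximal subset of $\Theta'$ whose points are at least 1 apart, and call it the net. For net points $y,z$ with $\|y-z\|\ge4c^2$, test between the Hellinger balls of radius $N^{-1/2}$ about $p_y$ and $p_z$. These balls are convex, and by (F1) they are at least $\|y-z\|/(2c^2\sqrt N)$ apart.

Let $\tau(y)$ be the greatest distance from $y$ to a net point that defeats it, or $4c^2$ if there is none. Any two net points satisfy $\|y-z\|\le\max(\tau(y),\tau(z))$. Let $T$ minimize $\tau$. If $y$ is a net point within distance 1 of $\theta\in\Theta'$, then $\|T-\theta\|\le\tau(y)+1$. For $t\ge4c^2$,

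$$P_\theta(\tau(y)>t)\le\sum_{z:\ \|z-y\|>t}\exp\big(-\|z-y\|^2/(8c^4)\big)=O(e^{-t}),$$

because a ball of radius $t\ge1$ contains $O(t^d)$ net points. So $\Theta'$ is $(d,a)$-regular, with $a$ independent of $N$ and $j$.

Draw models from $h$ and round them. Let $h'$ be their empirical distribution, and $r'$ the corresponding marginal. By (F3) and Pinsker's inequality, $\int|f_\theta-f_{\bar\theta}|\le\sqrt{2Nc/j}$. With $t$ draws, the expected $L^1$ error of the empirical distribution is at most $\sqrt{|\Theta'|/t}$. We can therefore make $\int|r-r'|$ smaller than any prescribed inverse polynomial in $N/\varepsilon$, with probability at least $9/10$, using polynomially bounded $j$ and $t$.

Put $\Lambda_r(q)=\int r\ln(f_{\theta_0}/g_q)$, and define $\Lambda_{r'}$ likewise. Each differs from the corresponding excess by a finite constant. To *pad* a codebook, multiply it by $1-\varepsilon$ and add weight $\varepsilon$ at $\theta_0$. This costs at most $2\varepsilon$. By (F2), a padded codebook satisfies

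$$-\sum_{i=1}^Nu(x_i)\le\ln\frac{f_{\theta_0}(x)}{g_q(x)}\le\ln\frac1\varepsilon.$$

The Cauchy–Schwarz inequality then gives

$$|\Lambda_r(q)-\Lambda_{r'}(q)|=O\Big(\big(N+\ln(1/\varepsilon)\big)\Big(\int|r-r'|\Big)^{1/2}\Big).$$

Choose $j$ and $t$ so that this is at most $\varepsilon$, and so that $Nc/j\le\varepsilon$.

By (F3), rounding any codebook on $\Theta$ increases $\Lambda_r$ by at most $\varepsilon$. After padding, we see that the minimum of $\Lambda_{r'}$ on $\Theta'$ exceeds the infimum of $\Lambda_r$ on $\Theta$ by at most $4\varepsilon$. Apply Theorem 4 to $\Theta'$ and $h'$, and pad its output. The result has excess at most $J^*+8\varepsilon$ for the original problem. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. □

**COROLLARY 8.** *Theorem 7 applies to the multinomial model with any fixed number $d+1\ge2$ of outcomes. In particular, trinomial $\varepsilon$-SMML can be solved for every prior in*

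$$N^{O(1)}\exp\!\big(O(\varepsilon^{-1}\ln^{10}(1/\varepsilon))\big)$$

*operations. The prior may be supplied by a sampler, or through the list of values of $r$ on the outcome counts. In the latter case the algorithm can be made deterministic.*

*Proof.* The vector $(\sqrt{p_1},\ldots,\sqrt{p_{d+1}})$ lies on the unit sphere, and Hellinger distance is Euclidean distance between such vectors. Its component in the direction $(1,\ldots,1)$ is at least $(d+1)^{-1/2}$. Projection onto the orthogonal hyperplane therefore has a Lipschitz inverse, and gives coordinates satisfying (F1).

For (F2), take $\theta_0$ uniform and $u=\ln(d+1)$. For (F3), take $\bar p_i$ proportional to $\lceil jp_i\rceil$ and $v=(d+1)/j$. The ratio $r/g_q$ depends only on the counts, so it does not matter whether we encode counts or sequences.

If $r$ is listed, approximate it by rationals and find $h'$ on $\Theta'$ by linear programming, minimizing the $L^1$ error of $r'$. The expected scores can be computed by summing over the counts. □

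The next example needs no list of the data space, which is $\mathbb R^N$. The prior may put positive mass on mixtures with fewer than $k$ classes, so the inference includes the choice of the number of classes.

**COROLLARY 9.** *Fix $k$ and $\mu_0$. Theorem 7 applies, with $d=2k-1$, to mixtures of at most $k$ univariate Normal distributions with variance 1 and means in $[-\mu_0,\mu_0]$.*

*Proof.* Take as coordinates the first $2k-1$ moments of the mixing distribution. Condition (F1) is then a result of Doss, Wu, Yang and Zhou [19]. They show that Hellinger distance between two such mixtures is bounded above and below by constant multiples of the largest difference between these moments.

For (F2), take $p_{\theta_0}$ to be the standard Normal density and $u(y)=\mu_0|y|$. For (F3), round the proportions as in Corollary 8, and round the means towards zero to multiples of $1/j$. We may then take $v(y)=(k+\mu_0+|y|)/j$. □

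## 6. HARDNESS

We now show that the exponent in Theorem 4 is optimal. The randomized Exponential Time Hypothesis (ETH) asserts that bounded-error algorithms for 3SAT need time exponential in the number of variables. By sparsification, this is equivalent to the same assertion for the number of clauses [20].

We use Dinur's quasi-linear probabilistically checkable proofs [21], together with the reduction to bounded occurrences in [22]. These give a constant $\gamma>0$ for which the following problem is NP-hard. Under randomized ETH, it also has no bounded-error algorithm running in time $\exp(O(n^\beta))$ for any $\beta<1$.

**GAP 3SAT**
Input: a 3CNF formula with $n$ clauses, each variable occurring at most a fixed number of times. Either it is satisfiable, or every assignment falsifies at least $\gamma n$ clauses.
Output: which of these holds.

Our reduction uses the connection with exact covers found in [5]. Deriving lower bounds for approximation schemes from short proofs follows Marx [23], and routing wires through a $d$-dimensional cube follows de Berg et al. [24].

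**THEOREM 10.** *Assume randomized ETH. There is an absolute constant $a$ with the following property. For every $d\ge1$ and $0<\beta<\max(d-1,1/2)$, no bounded-error algorithm solves $\varepsilon$-SMML on all $(d,a)$-regular instances in time $\exp(O(\varepsilon^{-\beta}))$ times a polynomial in the input size. This holds even when $\mathcal X$ and $\Theta$ are finite and $f$ and $h$ are given as tables.*

*Proof.* Given a formula, create an element for each variable, each clause and each occurrence of a variable in a clause. For each variable and truth value, form a set containing the variable and its occurrences falsified by that value. For each clause and non-empty subset of its occurrences, form a set containing the clause and that subset. Call this the *basic system*. It has $\Theta(n)$ elements and sets. Some constant $b\ge7$ bounds both the size of a set and the number of sets containing an element.

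A satisfying assignment gives an exact cover. Conversely, any family of disjoint sets assigns values to the variables it covers. A clause is satisfied if it and all its variables are covered. Hence, for an unsatisfiable instance, every disjoint family misses at least $\gamma n/b$ elements.

Any set system with these size bounds gives an inference problem as follows. The data are the elements, and the models are the uniform distributions on the sets. By linear programming, find weights $y_S\ge0$ with $\sum_{S\ni x}y_S=1$ for every $x$. If there are none, there is no exact cover and we can reject the formula. Otherwise put $h(S)=y_S|S|/|\mathcal X|$, which makes $r$ uniform.

An estimator of finite excess has $x\in m(x)$ for all $x$, and

$$J(m)=\frac1{|\mathcal X|}\sum_x\ln\frac{|m(x)|}{|m^{-1}(m(x))|}. \tag{6}$$

An exact cover gives excess zero. In general, the sets $S$ with $m^{-1}(S)=S$ form a disjoint family, and each element outside them contributes at least $1/b$ to the sum in (6).

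*The case $d\ge2$.* Choose $\ell=\Theta(n^{1/(d-1)})$ so that the grid $\{1,\ldots,\ell\}^{d-1}$ has room for one token for each incidence $(S,x)$ of the basic system. Initially place the tokens along a Hamiltonian path of the grid, grouped by $S$. We wish to rearrange them along that path so that they are grouped by $x$.

Every permutation of this grid can be realized by $O(\ell)$ rounds of disjoint exchanges between neighbours, and the rounds can be found in polynomial time [25]. Adding idle rounds if necessary, use $t-1$ rounds, where $t=O(\ell)$ is even.

Replace each incidence $(S,x)$ by a *wire*. This has new elements $x_0,\ldots,x_{t-1}$, ends at $x_t=x$, and has the sets $\{x_{i-1},x_i\}$ for $1\le i\le t$. In $S$, replace $x$ by $x_0$. An exact cover of the basic system extends to the new system: use the even-numbered pairs on the wires of chosen sets, and the odd-numbered pairs on all other wires.

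Now take a disjoint family missing $u$ elements of the new system. Call a wire *broken* if one of its new elements is missed. On an unbroken wire, the last pair is chosen exactly when $S$ is chosen. The chosen sets with no broken wires therefore give a disjoint family in the basic system. An element it misses is either missed in the new system or belongs to a set with a broken wire. So it misses at most $bu$ elements.

The new system has $O(n\ell)$ elements. By (6), its minimum excess is zero for a satisfiable formula, and at least a constant multiple of $1/\ell$ otherwise.

It remains to assign coordinates. Place the $i$th pair of a wire at $(y,i)$, where $y$ is the position of its token after $i-1$ rounds. Place $S$ at $(y,0)$, where $y$ is the initial position of one of its tokens. Then double all coordinates. Distinct models are at least 2 apart, so (R1) holds. Models sharing an element are at most $2b$ apart. Taking $T(x)$ to be any model containing $x$ gives (R2) with $a=2b$.

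We can thus decide GAP 3SAT by solving $\varepsilon$-SMML with $\varepsilon=\Theta(1/\ell)$ and evaluating the excess of the output. The proposed algorithm would do this in time $\exp(O(n^{\beta/(d-1)}))$, contrary to the hypothesis.

*The case $d=1$.* Use the basic system, with its $M=\Theta(n)$ models, and put $\eta=1/(2M^2)$. Add a new data point $*$. Each model now produces $*$ with probability $1-\eta$, and otherwise behaves as before. Any two models are at Hellinger distance at most $\sqrt{2\eta}=1/M$. Placing them at $1/M,2/M,\ldots,1$ gives (R1), and $T=0$ gives (R2).

Let $m$ have finite excess, and let $m_0$ be its restriction to the original elements. If $*$ had a first part of its own, the excess would be

$$-\eta\ln\eta-(1-\eta)\ln(1-\eta)+\eta J(m_0),$$

where $J(m_0)$ is given by (6). In fact $*$ shares its first part with data of total probability $\mu=O(\eta/n)$. This saves at most $\mu\ln(e/\mu)=o(\eta)$.

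The satisfiable and unsatisfiable cases are therefore separated by a constant multiple of $\eta$. Taking $\varepsilon=\Theta(n^{-2})$, we would decide GAP 3SAT in time $\exp(O(n^{2\beta}))$, with $2\beta<1$. □

The same constructions show why our assumptions are needed, even for $d=1$. The basic system has a constant gap in excess. Its models satisfy (R1) if placed far apart on a line, and (R2) if placed in the unit interval. So with either condition alone, $\varepsilon$-SMML is NP-hard for a fixed $\varepsilon>0$.

It also matters that $r$ comes from a prior. Take the regular models of the last construction, but let the data be uniform on the original elements. The excess becomes $\ln(1/\eta)+J(m_0)$, and the constant gap returns.

## 7. CONCLUSIONS

For finite regular model classes of fixed dimension, SMML inference has an efficient additive approximation scheme, whatever the prior and however large the data space. Under randomized ETH, its dependence on the error, $\exp(\varepsilon^{-\kappa+o(1)})$, has the best possible exponent. The scheme extends to continuous families satisfying (F1)–(F3), which include the trinomial model and the bounded Normal mixtures of Corollary 9.

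Our constants are large, and we have not implemented the algorithm. Our lower bound uses specially constructed likelihoods, so a particular family may admit a faster scheme. Lemma 3 suggests where to look for one: in smooth families the optimal estimates may be more evenly spaced than our general bound requires.
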